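\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\lL}{\vect{L}}
\newcommand{\VV}{\mathcal{V}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]

\title{\LARGE \bf A Direct Proof of the Esteki--Kia Gradient Bound\\
for Distributed Time-varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a direct proof of the main theorem of Esteki and Kia on distributed optimization with time-varying costs, which bounds the average of the agents' gradients asymptotically. The original argument uses a spectral lemma and two Lyapunov analyses, and is written for scalar decisions. Ours consists of the triangle inequality and a comparison of two constants. It gives a smaller bound, valid at all times, in every dimension and for every step size. The proof shows that the theorem is a consequence of its bounded-gradient assumption and does not depend on the dynamics. Two examples show that the smaller bound is attained and that the assumption cannot be removed. As a separate complement, a short energy calculation bounds the gradient by the actual error of the agents' direction estimates, without assuming bounded gradients.
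\end{abstract}

\section{INTRODUCTION}
We study a network of $N$ agents in which agent $i$ holds a private cost $f^i$ that changes with time, as happens in regression on streaming data or in the localization of a moving target. By exchanging messages with their neighbors, the agents try to follow
\begin{align}\label{eq:problem}
\vect{x}^\star(t)=\operatorname*{argmin}_{\vect{y}\in\mathbb{R}^n}\frac1N\sum_{i=1}^N f^i(\vect{y},t),\quad t\ge0.
\end{align}
A solver that knows all the costs can do this by prediction and correction~\cite{simonetto}.

Among distributed solutions, Ling and Ribeiro~\cite{ling} obtain a bounded tracking error with the alternating direction method of multipliers, and Rahili and Ren~\cite{rahili} obtain exact tracking with discontinuous feedback. Esteki and Kia~\cite{esteki} avoid signum feedback by estimating a Newton-type direction with a discrete-time weighted consensus scheme adapted from Chung and Kia~\cite{chung}. Their main result~\cite[Theorem III.2]{esteki} states that the average of the local gradients approaches a ball of explicit radius $C_\nabla\bar\epsilon$. Their argument has three stages: Schur stability of the estimator after a change of coordinates, a discrete-time Lyapunov bound on its error, and a continuous-time Lyapunov analysis with three auxiliary parameters. We know of no other proof of this result.

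We show that none of the three stages is needed. The local gradients are assumed in~\cite{esteki} to have norm at most $C_0$, and the radius $C_\nabla\bar\epsilon$ always exceeds $C_0$. This is the whole proof (Theorem~\ref{thm:main}). It also means that the theorem, as stated, does not measure how well the algorithm performs. For that reason we add an independent estimate, Theorem~\ref{thm:gain}, which vanishes with the error of the direction estimate. Examples solved in closed form then show the limits of both results.

\medskip
\emph{Notations:} The agents $\VV=\{1,\dots,N\}$ communicate over a connected undirected weighted graph. We write $\lL$ for the Kronecker product of its Laplacian with $\vect{I}_n$, and $\lambda_2$ for the least positive eigenvalue of $\lL$ (put $\lambda_2=1$ if $N=1$). Thus $\lL$ is symmetric positive semidefinite, $\lL(\vect{1}_N\otimes\vect{y})=\vect{0}$, and $\|\lL\vect{x}\|^2\ge\lambda_2\vect{x}^\top\lL\vect{x}$. Norms are Euclidean. The vector $\vect{x}\in\mathbb{R}^{Nn}$ stacks the local states $\vect{x}^i$. The symbols $\nabla_{\vect{x}}f^i_t$, $\nabla_{\vect{x}t}f^i_t$ and $\nabla_{\vect{x}\vect{x}}f^i_t$ denote partial derivatives of $f^i$ evaluated at $(\vect{x}^i(t),t)$.

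\section{PROBLEM SETTING}
The quantity to be bounded is the average of the gradients that the agents see at their own states,
\begin{align}\label{eq:g}
\vect{g}(t)=\frac1N\sum_{i=1}^N\nabla_{\vect{x}}f^i_t.
\end{align}
If all agents moved with velocity $-\vect{d}_t$, where
\begin{align}\label{eq:d}
\vect{d}_t=\Big(\sum_{i=1}^N\nabla_{\vect{x}\vect{x}}f^i_t\Big)^{-1}\sum_{i=1}^N\big(\nabla_{\vect{x}}f^i_t+\nabla_{\vect{x}t}f^i_t\big),
\end{align}
the chain rule would give $\dot{\vect{g}}=-\vect{g}$; compare~\cite[Section III]{rahili}. No single agent can evaluate $\vect{d}_t$. In the method of~\cite{esteki}, each agent uses a periodically refreshed estimate of it, together with a Laplacian term that draws the states together.

\section{MAIN RESULT}
We first recall the algorithm of~\cite{esteki} in stacked form. Fix a step size $\delta_c>0$, a sampling period $\delta_t>0$ and an integer $\bar k\ge1$, and let $t_s=s\delta_t$ for $s=0,1,\dots$. From arbitrary $\vect{v}(0),\vect{z}(0),\vect{x}(0)\in\mathbb{R}^{Nn}$, the network runs
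\begin{subequations}\label{eq:alg}
\begin{align}
\vect{p}(k)&=\vect{z}(k)+\vect{b}(k),\\
\vect{v}(k+1)&=\vect{v}(k)+\delta_c\lL\vect{p}(k),\\
\vect{z}(k+1)&=\vect{z}(k)-\delta_c\big(\vect{H}(k)\vect{p}(k)-\vect{b}(k)\big)\nonumber\\
&\quad-\delta_c\lL\big(\vect{p}(k)+\vect{v}(k)\big),\label{eq:z}\\
\dot{\vect{x}}(t)&=-\vect{\Psi}(t)-\lL\vect{x}(t).\label{eq:flow}
\end{align}
\end{subequations}
For $s\bar k\le k<(s+1)\bar k$, the matrix $\vect{H}(k)$ is block diagonal with blocks $\nabla_{\vect{x}\vect{x}}f^i_{t_s}$, and $\vect{b}(k)$ stacks the vectors $\nabla_{\vect{x}}f^i_{t_s}+\nabla_{\vect{x}t}f^i_{t_s}$. The direction estimate is $\vect{\Psi}(t)=\vect{p}(s\bar k)$ on $[t_s,t_{s+1})$. On each such interval \eqref{eq:flow} is linear with constant input, so the solution exists for all $t\ge0$.

The standing hypotheses of~\cite{esteki} are the following.

\begin{assumption}\label{ass:hess}
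Each $f^i$ is of class $C^2$ in $(\vect{y},t)$, and there are constants $0<m\le l$ with $m\vect{I}\le\nabla_{\vect{x}\vect{x}}f^i(\vect{y},t)\le l\vect{I}$ for all $i\in\VV$, $\vect{y}\in\mathbb{R}^n$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:grad}
There are constants $C_0,C_1>0$ with $\|\nabla_{\vect{x}}f^i_t\|\le C_0$ and $\|\nabla_{\vect{x}t}f^i_t\|\le C_1$ for all $i\in\VV$ and $t\ge0$.
\end{assumption}

As in the notation of~\cite{esteki}, Assumption~\ref{ass:grad} concerns the derivatives along the agents' trajectories. It could not be imposed on all of $\mathbb{R}^n$, since a strongly convex function has unbounded gradient, a point stressed by Nguyen et al.~\cite{nguyen}.

The radius in~\cite{esteki} is built from the constants
\begin{subequations}\label{eq:const}
\begin{align}
C_d&=(C_0+C_1)/m,\\
\bar C&=8(C_0+C_1)+2(1+2l)C_d,\\
\bar\epsilon&=2C_d+\bar C\,\frac{1+\phi}{1-\phi^2},\label{eq:eps}\\
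C_\nabla&=\frac{l+\sqrt{l^2+\frac{\alpha}{\gamma}\big(2-\frac{l^2}{\beta}\big)}}{2-\frac{l^2}{\beta}},\label{eq:Cnabla}
\end{align}
\end{subequations}
where $0\le\phi<1$, $\alpha,\gamma>0$ and $\beta>l^2/2$. We allow all values in these ranges. Theorem III.2 of~\cite{esteki} asserts that the left side of \eqref{eq:main} below is asymptotically at most $C_\nabla\bar\epsilon$ when $\delta_c$ is below a spectral threshold $\bar\delta$. The following statement contains it.

\begin{theorem}\label{thm:main}
Let the agents run \eqref{eq:alg} with any $\delta_c$, $\delta_t$ and $\bar k$, and let Assumptions~\ref{ass:hess} and~\ref{ass:grad} hold. Then, for every $t\ge0$,
\begin{align}\label{eq:main}
\Big\|\vect{g}(t)-\frac1N\sum_{i=1}^N\nabla_{\vect{x}}f^i(\vect{x}^\star(t),t)\Big\|\le C_0<C_\nabla\bar\epsilon.
\end{align}
\end{theorem}

\begin{proof}
The sum in \eqref{eq:main} vanishes because $\vect{x}^\star(t)$ solves \eqref{eq:problem}. The vector $\vect{g}(t)$ is an average of vectors of norm at most $C_0$, which gives the first inequality. In \eqref{eq:Cnabla} the denominator lies in $(0,2)$ and the numerator is at least $2l$, so $C_\nabla>l$. By \eqref{eq:eps}, $\bar\epsilon\ge2C_d$. Since $l\ge m$,
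\[
C_\nabla\bar\epsilon>2lC_d=\frac{2l}{m}(C_0+C_1)>C_0.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Nothing in the rest of the paper is needed for it.

The constant $\phi$ deserves a comment. In~\cite[Lemma III.1]{esteki} it is introduced as the largest norm of the estimator's iteration matrices and is asserted to be less than one. Theorem~\ref{thm:main} covers every value in $[0,1)$ and uses no property of those matrices. The range $\phi<1$ does have to be read as part of the statement. Indeed, in the coordinates of~\cite[Eq.~(6)]{esteki} the matrices map $(\vect{0},\vect{q})$ to $(-\delta_c(\vect{0},\vect{q}),\vect{q})$. For $N\ge2$ their Euclidean operator norms therefore exceed one, and they are $1+O(\delta_c)$. Using that value for $\phi$ would make $\bar\epsilon$ negative for small $\delta_c$. The bound $C_0$ is unaffected by this issue.

We now turn to a bound that does reflect the dynamics. Define the direction error and its asymptotic root-mean-square size over the agents by
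\begin{align*}
\vect{\epsilon}_t=\vect{\Psi}(t)-\vect{1}_N\otimes\vect{d}_t,\qquad
\eta=\limsup_{t\to\infty}\frac{\|\vect{\epsilon}_t\|}{\sqrt N}.
\end{align*}
The next proof is a standard input-to-state stability argument~\cite{sontag} applied to the Lyapunov function of~\cite{esteki}, whose gradient term already appears in~\cite{rahili}. Our only changes are to treat the direction error and the consensus term as one disturbance, and to choose the weight for which that disturbance cancels.

\begin{theorem}\label{thm:gain}
Let Assumption~\ref{ass:hess} hold, and let $\vect{x}$ solve \eqref{eq:flow} for a piecewise continuous $\vect{\Psi}$ with $\eta<\infty$. Put $\mu=\min\{1,\lambda_2\}$. Then
\begin{align}
\limsup_{t\to\infty}\|\vect{g}(t)\|&\le l\eta/\sqrt{\mu},\label{eq:gain}\\
\limsup_{T\to\infty}\frac1T\int_0^T\|\vect{g}(t)\|^2\,dt&\le l^2\eta^2.\label{eq:mean}
\end{align}
\end{theorem}

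\begin{proof}
Let $\vect{r}=\vect{\epsilon}_t+\lL\vect{x}$, so that $\dot{\vect{x}}^i=-\vect{d}_t-\vect{r}^i$ away from the jumps of $\vect{\Psi}$. The chain rule and \eqref{eq:d} give
\[
\dot{\vect{g}}=-\vect{g}-\vect{w},\qquad
\vect{w}=\frac1N\sum_{i=1}^N\nabla_{\vect{x}\vect{x}}f^i_t\,\vect{r}^i,
\]
and $\|\vect{w}\|^2\le l^2\|\vect{r}\|^2/N$ by the Cauchy--Schwarz inequality. Using $-2\vect{g}^\top\vect{w}\le\|\vect{g}\|^2+\|\vect{w}\|^2$ and $\vect{\epsilon}_t=\vect{r}-\lL\vect{x}$, we obtain
\begin{align*}
\frac{d}{dt}\,\frac{N}{l^2}\|\vect{g}\|^2&\le-\frac{N}{l^2}\|\vect{g}\|^2+\|\vect{r}\|^2,\\
\frac{d}{dt}\,\vect{x}^\top\lL\vect{x}&=-2\vect{r}^\top\lL\vect{x}
=\|\vect{\epsilon}_t\|^2-\|\vect{r}\|^2-\|\lL\vect{x}\|^2.
\end{align*}
Adding the two lines shows that the continuous nonnegative function $V=\frac{N}{l^2}\|\vect{g}\|^2+\vect{x}^\top\lL\vect{x}$ satisfies
\begin{align*}
\dot V\le-\frac{N}{l^2}\|\vect{g}\|^2-\|\lL\vect{x}\|^2+\|\vect{\epsilon}_t\|^2\le-\mu V+\|\vect{\epsilon}_t\|^2.
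\end{align*}
By Gr\"onwall's inequality, $\limsup_{t\to\infty}V\le N\eta^2/\mu$, which implies \eqref{eq:gain}. Integrating the first bound on $\dot V$ gives $\frac{N}{l^2}\int_0^T\|\vect{g}\|^2dt\le V(0)+\int_0^T\|\vect{\epsilon}_t\|^2dt$, which implies \eqref{eq:mean}.
\end{proof}

Thus the gain from $\eta$ to the gradient is at most $l<C_\nabla$, in the mean-square sense on every graph and pointwise when $\lambda_2\ge1$. Theorem~\ref{thm:gain} does not claim that $\eta$ is small. As the next section shows, that would require a restriction on the sampling period, which the theorem of~\cite{esteki} does not impose.

\section{NUMERICAL EXAMPLE}
We begin by comparing the two bounds in \eqref{eq:main} on the test problem of~\cite{esteki}, where $f^i(x,t)=ix^2+\sin(i\omega t)x$ for $i=1,\dots,5$. Here $m=2$ and $l=10$, so $\bar C=29(C_0+C_1)$, $\bar\epsilon\ge30(C_0+C_1)$ and $C_\nabla>10$. The radius $C_\nabla\bar\epsilon$ is therefore more than $300$ times $C_0$.

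The next two examples have $n=1$ and are solved exactly. They apply to every graph, every $\bar k$ and every $\delta_c$, including the step sizes admitted in~\cite{esteki}.

\emph{The bound $C_0$ is attained.} Given $\delta_t$, let
\[
f^i(x,t)=\frac l2x^2+c(t)x,\qquad c(t)=C_0\sin^2(\pi t/\delta_t),
\]
and start all variables at zero. Both $c$ and $\dot c$ vanish at every sampling time. By induction on $s$, the samples $\vect{b}(k)$ and all the variables in \eqref{eq:alg} remain zero. Both assumptions hold, with $C_1=\pi C_0/\delta_t$, and $g(t)=c(t)$. Hence $\limsup_{t\to\infty}|g(t)|=C_0$, and $C_0$ cannot be replaced in \eqref{eq:main} by a smaller multiple of itself, even asymptotically.

In the same example every entry of $\vect{\epsilon}_t$ equals $-(c+\dot c)/l$, so
\[
\|\vect{\epsilon}_t\|\le\sqrt N\eta_0,\qquad \eta_0=\frac{C_0}{l}\Big(1+\frac{\pi}{\delta_t}\Big).
\]
This has two consequences. First, letting $\delta_t\to\infty$ shows that the gain in \eqref{eq:gain} is optimal when $\lambda_2\ge1$. Second, the Lyapunov step of~\cite{esteki} uses $\bar\epsilon$ only through the inequality $\|\vect{\epsilon}_t\|\le N\bar\epsilon$, so one might expect the theorem to hold for every number $\bar\epsilon$ with that property. It does not. The number $\eta_0/\sqrt N$ has the property, yet $C_\nabla\eta_0/\sqrt N<C_0$ for fixed $\alpha,\beta,\gamma$ and large $N$. This is why $\eta$ is normalized by $\sqrt N$ in Theorem~\ref{thm:gain}.

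\emph{Assumption~\ref{ass:grad} cannot be removed.} Let $f^i(x,t)=x^2/2$, $\vect{x}(0)=\vect{1}_N$ and $\vect{v}(0)=\vect{z}(0)=\vect{0}$. The agents remain identical, so all Laplacian terms vanish, and \eqref{eq:z} reads $\vect{z}(k+1)=(1-\delta_c)\vect{z}(k)$. Thus $\vect{z}\equiv\vect{0}$ and $\vect{\Psi}(t)=\vect{x}(t_s)$ on $[t_s,t_{s+1})$, which gives
\[
g(t_s)=x^i(t_s)=(1-\delta_t)^s.
\]
This is unbounded when $\delta_t>2$, although Assumption~\ref{ass:hess} holds, the costs are static, and all local gradients vanish at $x^\star=0$. The gradient bound along the agents' trajectories can therefore be neither dropped nor replaced by a bound along $\vect{x}^\star$. Every proof of the theorem must use it.

\section{CONCLUSION}
The gradient bound of Esteki and Kia follows from the triangle inequality and the estimate $C_\nabla\bar\epsilon>C_0$. The resulting bound $C_0$ holds at all times and in all dimensions, and it is attained for every tuning of the algorithm. Without the bounded-gradient assumption, one energy inequality controls the average gradient by the actual direction error. Showing that this error is small in closed loop is a different problem, which needs further hypotheses on the sampling and is not treated here.

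\end{document}
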